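# Dimension-Free Bias Expansions for SGD: Efficient Inference in Generalized Linear Models from $d^{1+\varepsilon}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a linear functional of a $d$-dimensional generalized linear model, allowing misspecification and a non-Gaussian design. The M-estimator needs about $d^2$ samples for this task, and its jackknife correction is known to work from about $d^{3/2}$. We show that $d^{1+\varepsilon}$ samples suffice for every $\varepsilon>0$, and that the exponent $1$ is optimal. The estimator is a fixed linear combination of finitely many runs of averaged constant-step SGD. It makes one pass over the data, uses $O(d)$ memory, and has the efficient variance. For ill-conditioned designs, the result holds with $d$ replaced by the ratio of the squared radius of the covariates to the smallest eigenvalue of their second-moment matrix. The proof rests on an expansion, to every order in the step size, of the stationary bias of SGD, with coefficient bounds that depend on neither the dimension nor the condition number.

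## 1 INTRODUCTION

Regression models are often fitted in order to report one coefficient, or one prediction, with a confidence interval. In fixed dimension, both the M-estimator and averaged stochastic gradient descent (SGD) are asymptotically normal with the efficient variance (Polyak and Juditsky, 1992). When the dimension $d$ grows with the sample size $N$, the M-estimator has a bias that can be of order $d/N$ in a given direction. Its standard deviation in that direction is of order $N^{-1/2}$, so classical intervals require $N\gg d^2$ (Portnoy, 1988; He and Shao, 2000).

Lin et al. (2024) showed that this quadratic barrier is real for a broad class of problems. They also proved that the jackknife lowers it to about $d^{3/2}$, in particular for generalized linear models. For least squares, Agrawalla et al. (2023) obtained a central limit theorem for SGD from $d^{1+\varepsilon}$ samples, using the linearity of the recursion. For nonlinear losses with a general design and no correct likelihood, the range $d\ll N\ll d^{3/2}$ has, to our knowledge, remained open, even for estimators that store all the data.

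In this work, we determine the right exponent. It equals $1$, and Richardson-Romberg extrapolation of plain SGD comes arbitrarily close to it. Our results are stated in terms of $\chi=R^2/\lambda$, where $R$ bounds the norm of the covariates and $\lambda$ is the smallest eigenvalue of their second-moment matrix. For well-conditioned designs, $\chi$ is of order $d$. The contributions are the following.

- In Section 3, we expand the stationary bias of SGD to every order in the step size $\gamma$. In the prediction norm, the term of order $j$ is $O((\gamma R^2)^j)$, with a constant that depends on neither $d$ nor $\lambda$.
- In Section 4, we show that averaged SGD has efficient Gaussian fluctuations *around its stationary mean* as soon as $N\ge\chi^{1+\varepsilon}$. The main tool is a deterministic bound on the joint influence of all the samples.
- In Section 5, we combine $k$ step sizes and obtain efficient inference when $N\ge\chi^{2k/(2k-1)+\varepsilon}$. Two step sizes already give the exponent $4/3$. We also construct confidence intervals, and show that no estimator is efficient when $N=O(d)$.

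**Notations.** We write $|v|$ for the Euclidean norm, $|v|_A^2=v^\top Av$, and $\|A\|$ for the operator norm. For a real random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a random vector, $\|Y\|_{\Sigma,q}=(\mathbb E|Y|_\Sigma^q)^{1/q}$. The positive constants $c,C$ may change from line to line. They depend only on the constants $K_p$ of Section 2 and on fixed exponents such as $k,p,q,\delta$. They never depend on $d$, $R$, $\lambda$, $\gamma$ or $N$.

## 2 PROBLEM SETTING

**Generalized Linear Models.** We observe independent copies $z_t=(x_t,y_t)$ of a pair $z=(x,y)$ with $x\in\mathbb R^d$. The target is $\langle v,\theta^\star\rangle$ for a given $v$, where
$$\theta^\star\in\arg\min_\theta F(\theta),\qquad F(\theta)=\mathbb E\,\ell(\langle x,\theta\rangle,y).$$
No model is assumed for the law of $y$ given $x$. Primes denote derivatives in the first argument of $\ell$. Define
$$g_z(s)=\ell'(\langle x,\theta^\star\rangle+s,\,y),\qquad \xi=g_z(0),\qquad \omega=\inf_{|s|\le1}g_z'(s),$$
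$$\Sigma=\mathbb E[xx^\top],\qquad H=\mathbb E[g_z'(0)\,xx^\top],\qquad S=\mathbb E[\xi^2xx^\top].$$
We write $g_t,\xi_t,\omega_t$ for these quantities at $z_t$. Optimality of $\theta^\star$ gives $\mathbb E[\xi x]=0$. The efficient variance is
$$\sigma_v^2=v^\top H^{-1}SH^{-1}v .$$
It is the asymptotic variance of the M-estimator in fixed dimension. It equals the Cramér-Rao bound when $\ell$ is a correctly specified negative log-likelihood.

> **Algorithm 1: Extrapolated SGD**
>
> **Input:** initial point $\theta_0$, step size $\gamma$, order $k$, burn-in $n_0$, length $N$.
>
> 1. For $j=1,\dots,k$, start from $\theta_0$ and run, on the same samples,
> $$\theta_t^{j\gamma}=\theta_{t-1}^{j\gamma}-j\gamma\,\ell'(\langle x_t,\theta^{j\gamma}_{t-1}\rangle,y_t)\,x_t .$$
> 2. Form the averages $\bar\theta^{j\gamma}=\frac1N\sum_{t=n_0}^{n_0+N-1}\theta_t^{j\gamma}$.
> 3. **Return** $\hat\theta=\sum_{j=1}^k(-1)^{j-1}\binom kj\,\bar\theta^{j\gamma}$.

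For a single run with step size $\gamma$, the error $u_t=\theta_t-\theta^\star$ is the Markov chain
$$u_t=u_{t-1}-\gamma\,g_t(\langle x_t,u_{t-1}\rangle)\,x_t .\tag{SGD}$$

**Assumptions.** The following conditions are in force throughout, for some finite constants $(K_p)_{p\ge0}$.

**A1 (Design).** *We have $|x|\le R$ almost surely and $\lambda=\lambda_{\min}(\Sigma)>0$. For all $p\ge1$ and $v\in\mathbb R^d$, $\|\langle x,v\rangle\|_p\le K_p|v|_\Sigma$.*

This covers bounded sub-Gaussian designs. The coordinates need not be independent, centered or symmetric, and the algorithm does not know $\Sigma$.

**A2 (Loss).** *The loss is infinitely differentiable in its first argument, with $0\le\ell''\le1$ and $|\ell^{(p)}|\le K_p$ for $p\ge3$.*

**A3 (Noise, curvature and initialization).** *For all $p\ge1$, $\|\xi\|_p\le K_p$ and $\|1/\omega\|_p\le K_p$. Moreover, $|\theta_0-\theta^\star|_\Sigma\le K_0$.*

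Global strong convexity is not required. For unregularized logistic regression, $|\xi|\le1$ and $1/\omega\le4e^{1+|\langle x,\theta^\star\rangle|}$. Hence A2 and A3 hold with $\theta_0=0$ when the design is sub-Gaussian and $|\theta^\star|_\Sigma$ is bounded. Least squares and pseudo-Huber regression are covered when the residuals have moments of all orders.

Finally, we set
$$\eta=\gamma R^2,\qquad \chi=R^2/\lambda\ \ (\ge d).$$
The relaxation time of (SGD) is $1/(\gamma\lambda)=\chi/\eta$.

## 3 STATIONARY BIAS

Dieuleveut et al. (2020) analyzed constant-step SGD as a Markov chain, expanded its stationary bias to first order, and cancelled that term by extrapolation. Sheshukova et al. (2024) gave non-asymptotic bounds for the resulting estimator. We use the scheme in which the iterates are coupled to a stationary copy, whose bias and variance are then treated separately, as in Versini et al. (2026). Our application needs all orders of the expansion, with constants that do not degrade with $d$ or $1/\lambda$.

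**Lemma 3.1.** *There is a constant $c_0\in(0,1/3]$ such that, for $\eta\le c_0$, the chain (SGD) has a stationary distribution $\pi_\gamma$ under which $\mathbb E(\sqrt\lambda\,|u|)^3\le C$. In particular, $\|u\|_{\Sigma,3}\le C\sqrt\chi$.*

We fix such a distribution and call $B(\gamma)=\int u\,\pi_\gamma(du)$ the bias. The crude bound of Lemma 3.1 will only be used together with a large power of $\eta$.

**A Polynomial Approximation.** Fix $h\le\gamma$. Consider the lazy chain that performs an SGD step with probability $h/\gamma$, and otherwise stays in place. It also preserves $\pi_\gamma$. Its random step size $b\in\{0,\gamma\}$ has moments
$$\mathbb E\,b^i=h\gamma^{i-1},\qquad i\ge1.\tag{1}$$
Its mean step is therefore independent of $\gamma$, and all its moments are polynomials in $\gamma$. A perturbation expansion of the lazy chain gives the following result.

**Proposition 3.2.** *Fix an integer $p\ge1$. For $0<h\le\gamma\le c_0/R^2$, there are random vectors $U_{\gamma,h}$ with the following properties, where the constants do not depend on $h$.*

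*(a) For every $q\ge2$, $\|U_{\gamma,h}\|_{\Sigma,q}\le C\sqrt\eta$.*

*(b) There is a coupling with $u\sim\pi_\gamma$ such that $\|u-U_{\gamma,h}\|_{\Sigma,2}\le C\sqrt\chi\,\eta^p$.*

*(c) For fixed $h$, the map $\gamma\mapsto\mathbb E\,U_{\gamma,h}$ is a polynomial whose degree is bounded in terms of $p$ only.*

The coefficients of a polynomial of bounded degree are controlled by its values. We can thus bound every term of the expansion without computing it.

**Theorem 3.3 (Bias expansion).** *There are vectors $B_1,B_2,\dots$, independent of $\gamma$, with $|B_j|_\Sigma\le C_jR^{2j}$, such that for all integers $p\ge k\ge1$ and all $\eta\le c_0$,*
$$\Big|B(\gamma)-\sum_{j=1}^{k-1}\gamma^jB_j\Big|_\Sigma\le C\big(\eta^k+\sqrt\chi\,\eta^p\big).$$
*If $\nabla^2F\succeq\Sigma/K_0$ on all of $\mathbb R^d$, the term $\sqrt\chi\,\eta^p$ can be dropped.*

The proofs are in Appendix A. Since $p$ is arbitrary, the last term is harmless whenever $\eta\le\chi^{-\delta}$ for some fixed $\delta>0$. The small parameter of the expansion is $\gamma R^2$, the same quantity that governs the stability of SGD.

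## 4 FLUCTUATIONS

The usual analyses of averaged SGD bound the nonlinear part of the recursion by its absolute size (Polyak and Juditsky, 1992; Shao and Zhang, 2022). Here that size is $\eta$, and mixing requires $\eta\gg\chi/N$. Such a bound is $o(N^{-1/2})$ only when $N\gg\chi^2$. We show that the time average of the nonlinear part is nearly deterministic, so that it contributes only to the bias.

For a fixed $\delta\in(0,1)$, we work in the regime
$$\eta\le N^{-\delta},\qquad N^\delta\chi/\eta\le\min(n_0,N),\qquad n_0\le N^2,\qquad N\ge C.\tag{R}$$
In particular, $\chi\le N$. We put $n_1=n_0+N$.

**Convergence to Stationarity.** The initial point is forgotten during the burn-in.

**Lemma 4.1.** *Assume (R). Drive two copies of (SGD) with the same samples. Start $u_t$ from a deterministic point with $|u_0|_\Sigma\le K_0$, and start $u'_t$ from $\pi_\gamma$. Then $\|u_t-u_t'\|_{\Sigma,2}\le CN^{-p}$ for every $p$ and all $n_0\le t\le n_1$.*

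**Influence of the Samples.** Fix a trajectory $(u_t)_{t\le n_1}$, and write $s_t=\langle x_t,u_{t-1}\rangle$. Let $u^{(i)}$ be the trajectory from the same initial point in which the update at time $i$ is skipped. Define
$$\Delta_t^i=u_t^{(i)}-u_t,\qquad J_{it}=\langle x_t,\Delta^i_{t-1}\rangle,\qquad 1\le i,t\le n_1 .$$
Thus $J_{it}$ is the effect of sample $i$ on the prediction at time $t$, and it vanishes for $t\le i$.

**Lemma 4.2.** *Let $M\ge1$ satisfy $\eta M^3\le c$. Suppose that $|s_t|\le1/2$, $|g_t(s_t)|\le M$ and $\omega_t\ge1/M$ for all $t\le n_1$. Then, for all $n\le n_1$ and $w\in\mathbb R^d$,*
$$\sum_i\langle w,\Delta_n^i\rangle^2\le8\gamma M^3|w|^2,\qquad \|J\|\le5M^2,\qquad \big\|(J_{it}^2)_{i,t}\big\|\le3\eta M^3 .$$

These bounds are deterministic, and they do not involve $d$, $\lambda$ or the length of the trajectory. Combined with the Efron-Stein inequality, they give a linear representation of the averaged iterate. Let
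$$\mathcal Z(v)=-\frac1{\sqrt N}\sum_{t=n_0+1}^{n_1}\xi_t\langle x_t,H^{-1}v\rangle .$$
This is a normalized sum of independent centered variables. It has variance $\sigma_v^2$ and does not depend on $\gamma$.

**Theorem 4.3.** *Under (R), for every $v\in\mathbb R^d$,*
$$\Big\|\sqrt N\,\big\langle v,\bar\theta^\gamma-\theta^\star-B(\gamma)\big\rangle-\mathcal Z(v)\Big\|_2\le CN^{-\delta/3}\,|v|_{\Sigma^{-1}} .$$

We prove these three results in Appendix B.

## 5 RICHARDSON-ROMBERG FOR HIGH-DIMENSIONAL INFERENCE

Extrapolation over several step sizes is classical in the simulation of diffusions (Talay and Tubaro, 1990; Pagès, 2007). The weights of Algorithm 1 satisfy
$$\sum_{j=1}^k(-1)^{j-1}\binom kj=1,\qquad \sum_{j=1}^k(-1)^{j-1}\binom kj\,j^i=0\quad(1\le i<k).\tag{2}$$
They cancel the first $k-1$ terms of the bias. They also leave $\mathcal Z(v)$ unchanged, because it is common to all the runs.

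**Theorem 5.1.** *Fix $k\ge1$ and $\delta\in(0,1)$, and suppose that*
$$\chi\le N^{1-\frac1{2k}-3\delta},\qquad N\ge C .$$
*Run Algorithm 1 with $\gamma=R^{-2}N^{-\frac1{2k}-\delta}$ and $n_0=\lceil N^{1-\delta}\rceil$. Then, for every $v\in\mathbb R^d$,*
$$\big\|\sqrt N\,\langle v,\hat\theta-\theta^\star\rangle-\mathcal Z(v)\big\|_2\le CN^{-\delta/3}\,|v|_{\Sigma^{-1}} .$$

The condition on $\chi$ holds for some $\delta=\delta(k,\varepsilon)$ whenever $N\ge\chi^{2k/(2k-1)+\varepsilon}$. The successive exponents are $2,\ 4/3,\ 6/5,\dots$, and they tend to $1$. The algorithm reads $N(1+o(1))$ samples and needs $O(kd)$ memory and time per sample. Its tuning uses $R$, but neither $\lambda$ nor $v$.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $v\ne0$ satisfy $\sigma_v^2\ge|v|^2_{\Sigma^{-1}}/K_0$.*

*(a) With $\Phi$ the standard normal distribution function,*
$$\sup_{r\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt N\langle v,\hat\theta-\theta^\star\rangle}{\sigma_v}\le r\Big)-\Phi(r)\Big|\le CN^{-2\delta/9}.$$

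*(b) Fix $L\ge2$ dividing $N$, and split the averaging window into $L$ equal blocks. Let $\hat s^2$ be the sample variance of the $L$ extrapolated block estimates of $\langle v,\theta^\star\rangle$. Along any sequence of such problems with $N\to\infty$ and common constants, $\sqrt L\,\langle v,\hat\theta-\theta^\star\rangle/\hat s$ converges to Student's law with $L-1$ degrees of freedom.*

Part (b) is the method of batch means (see Zhu and Dong, 2021). It gives valid intervals without estimating any $d\times d$ matrix.

A standard Bayesian argument shows that the exponent $1$ cannot be improved.

**Proposition 5.3.** *Let $d\ge2$, let $x$ be uniform on $\{-1,1\}^d$, and let $y$ equal $\langle x,\theta^\star\rangle$ plus independent standard Gaussian noise. For the loss $(s-y)^2/2$, we have $\chi=d$ and $\sigma_{e_1}^2=1$. Every estimator $\tilde\theta_1$ based on $N$ samples satisfies*
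$$\sup_{|\theta^\star|^2\le2}N\,\mathbb E(\tilde\theta_1-\theta_1^\star)^2\ \ge\ \Big(1+\frac{\pi^2}N-\frac{d-1}{N+11(d-1)}\Big)^{-1}.$$

If $N\to\infty$ with $N=O(d)$, the lower limit of the right-hand side exceeds $1$. The efficient mean squared error is then out of reach. The proofs for this section are in Appendix C.

## 6 CONCLUSION

For smooth generalized linear models, averaged SGD has efficient fluctuations as soon as $N\ge\chi^{1+\varepsilon}$. Only its bias stands in the way of inference. This bias has an expansion in $\gamma R^2$ with dimension-free coefficient bounds, so finitely many extrapolation steps make it negligible. For well-conditioned designs, the sample-size exponent for efficient inference is therefore exactly $1$.

The analysis is restricted to bounded covariates, smooth losses and linear functionals. We have not tracked how the constants grow with $k$. In particular, we do not decide whether $d\,\mathrm{polylog}(d)$ samples suffice for analytic losses.

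---

# Supplementary Materials

Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D states the classical inequalities that we use.

## Additional Related Work

**Bias Correction in High Dimension.** Chang et al. (2023) reach the $d^{3/2}$ threshold for misspecified least squares. The jackknife analysis of Lin et al. (2024) also covers general Z-estimators and nonlinear functionals, which we do not treat. Corrections of arbitrary order are known in other settings, through higher-order influence functions (Robins et al., 2008), the iterated parametric bootstrap (Koltchinskii, 2022), and higher-order orthogonal scores (Bonhomme et al., 2024). These methods estimate the correction terms explicitly or use a likelihood model. Sur and Candès (2019) describe well-specified logistic regression when $N$ is proportional to $d$, under a Gaussian design.

**Analyses of SGD.** Expanding a stochastic recursion around its mean linearization goes back to Aguech et al. (2000), and Bach and Moulines (2013) used this method for least squares. Appendix A uses a nonlinear version of it. Comparing trajectories that differ in one sample, through non-expansiveness, is the stability argument of Hardt et al. (2016). Lemma 4.2 controls all these comparisons jointly. Chen et al. (2026) study single-pass methods for generalized linear models under the excess risk, which can be optimal even when one direction has a bias much larger than $N^{-1/2}$.

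## A STATIONARY BIAS

### A.1 Preliminaries

Let $G(u)=\mathbb E[g_z(\langle x,u\rangle)x]=\nabla F(\theta^\star+u)$. Let $\psi(s)=s^2/(1+s)$, which is increasing on $[0,\infty)$.

**Lemma A.1.** *There is a constant $r_0\in(0,1]$ such that $c\Sigma\preceq\nabla G(u)\preceq\Sigma$ whenever $|u|_\Sigma\le2r_0$. In particular, $c\Sigma\preceq H\preceq\Sigma$. If $|u'|_\Sigma\le r_0$, then for every $u$,*
$$\langle G(u)-G(u'),u-u'\rangle\ge c\,\psi(|u-u'|_\Sigma).\tag{3}$$

*Proof.* By A2, $0\preceq\nabla G\preceq\Sigma$ everywhere. Let $|v|_\Sigma=1$, $|u|_\Sigma\le2r_0$, and $E=\{|\langle x,u\rangle|\le1,\ \omega\ge r_0\}$. Markov's inequality gives $\mathbb P(E^c)\le4r_0^2+K_1r_0$. For $r_0$ small enough,
$$\mathbb E[\langle x,v\rangle^2\mathbf 1_{E^c}]\le K_4^2\,\mathbb P(E^c)^{1/2}\le1/2,$$
so $v^\top\nabla G(u)v\ge r_0/2$. For (3), integrate $\nabla G$ along the segment from $u'$ to $u$. A fraction at least $\min(1,r_0/|u-u'|_\Sigma)$ of the segment lies in the ball of radius $2r_0$. ∎

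Apply one step of (SGD), with the same sample, to two points whose difference is $\Delta$. The new difference is $\Delta^+=\Delta-\gamma a\langle x,\Delta\rangle x$, where $a\in[0,1]$ is a secant slope of $g_z$. For $\eta\le1$, it follows that
$$|\Delta^+|^2\le|\Delta|^2-\gamma a\langle x,\Delta\rangle^2 .\tag{4}$$

**Proof of Lemma 3.1.** Fix $u$ and let $u^+$ be the next state. Put $V=\lambda|u|^2$, $V^+=\lambda|u^+|^2$, $\nu=\gamma\lambda\le\eta$ and $s=\langle x,u\rangle$. Write $g_z(s)=\xi+as$ with $a\in[0,1]$. Expanding the square, for $\eta\le1/2$,
$$0\le V^+\le V+D,\qquad D=-2\nu\xi s-\nu as^2+2\nu\eta\,\xi^2 .$$
We have $\mathbb E[\xi s]=0$, $\mathbb E[as^2]=\langle G(u),u\rangle$ and $\nu s^2\le\eta V$. Therefore
$$\mathbb ED\le-\nu\langle G(u),u\rangle+C\nu\eta,\qquad \mathbb ED^2\le C\nu\eta\,\big(1+V+V\langle G(u),u\rangle\big).$$
By (3), $\langle G(u),u\rangle\ge c\psi(\sqrt V)$. If $c_0$ is small enough,
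$$\mathbb E(V^+)^2-V^2\le-c\nu V\psi(\sqrt V)+C\nu(1+V)\le\nu\,(C-cV^{3/2}).$$
Start the chain at $0$ and sum over time. Under the Cesàro averages of its laws, the mean of $V^{3/2}$ is at most $C$. These averages are thus tight. The kernel is Feller, so any limit point is stationary, and it inherits the moment bound. Finally, $|u|_\Sigma^2\le\chi V$. ∎

### A.2 Linear Response of the Lazy Chain

Fix $0<h\le\gamma\le c_0/R^2$. Let $(z_t,b_t)_{t\in\mathbb Z}$ be i.i.d., where $b_t\in\{0,\gamma\}$ is independent of $z_t$ and $\mathbb P(b_t=\gamma)=h/\gamma$. Write $\mathbb E_t$ for conditioning on these variables up to time $t$. The matrix $A=I-hH$ satisfies $A\succeq0$ and $\|A\|<1$.

Call a real process $f$ *admissible* if it has moments of all orders and $f_t$ is a fixed measurable function of $z_t$ and $(z_{t-r},b_{t-r})_{r\ge1}$. For such a process, define the stationary processes
$$(\mathcal Df)_t=\sum_{n\le t}A^{t-n}\,h\,\mathbb E_{n-1}[f_nx_n],$$
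$$(\mathcal Mf)_t=\sum_{n\le t}A^{t-n}\big(b_nf_nx_n-h\,\mathbb E_{n-1}[f_nx_n]\big).$$
Norms of stationary processes refer to any fixed time.

**Lemma A.2.** *For $q\ge2$, uniformly in $h$,*
$$\|\mathcal Df\|_{\Sigma,q}\le C\|f\|_q,\qquad \|\mathcal Mf\|_{\Sigma,q}\le C\sqrt\eta\,\|f\|_{2q}.$$

*Proof.* By Lemma A.1, we may replace $|\cdot|_\Sigma$ by $|\cdot|_H$.

*Drift part.* Let $\Gamma_n=H^{-1/2}\mathbb E_{n-1}[f_nx_n]$. Testing against unit vectors and using Cauchy-Schwarz gives $|\Gamma_n|\le C(\mathbb E_{n-1}f_n^2)^{1/2}$. Moreover,
$$H^{1/2}(\mathcal Df)_t=\sum_{r\ge0}\kappa_r\Gamma_{t-r},\qquad \kappa_r=(I-A)A^r .$$
Set $\kappa_r=0$ for $r<0$. For $a\in[0,1)$ and real $\vartheta$, we have $1-a\le|1-ae^{\mathrm i\vartheta}|$. By diagonalization and Plancherel's identity, convolution with $\kappa$ has norm at most $1$ on $\ell^2(\mathbb Z;\mathbb R^d)$. For $r\ge0$, we also have
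$$\|\kappa_{r+1}-\kappa_r\|\le\max_{a\in[0,1]}(1-a)^2a^r\le\frac4{(r+2)^2}.$$
Fact D.1 therefore applies with a universal constant. Apply it to $(\Gamma_t\mathbf 1_{1\le t\le n})_t$ and take expectations:
$$\frac1n\sum_{t=1}^n\mathbb E\Big|\sum_{r=0}^{t-1}\kappa_r\Gamma_{t-r}\Big|^q\le C\,\mathbb E|\Gamma_0|^q\le C\|f\|_q^q .$$
By stationarity and summability of $\kappa$, the left side tends to $\mathbb E|(\mathcal Df)_0|_H^q$.

*Martingale part.* Let $\tau_r=\mathbb E|H^{1/2}A^rx|^2\le R^4$. Since $h\sum_{r\ge0}HA^{2r}=(I+A)^{-1}\preceq I$, we have $h\sum_r\tau_r\le R^2$. Applying A1 to each coordinate, and then Minkowski's inequality, gives
$$\big\||H^{1/2}A^rx|\big\|_{q'}\le K_{q'}\sqrt{\tau_r}\qquad(q'\ge2).$$
Let $\mu_r$ be the martingale increment with lag $r$ in $H^{1/2}(\mathcal Mf)_0$. By (1) and Cauchy-Schwarz,
$$\mathbb E_{-r-1}|\mu_r|^2\le Ch\gamma\tau_r\,(\mathbb E_{-r-1}f_{-r}^4)^{1/2},\qquad \mathbb E|\mu_r|^q\le Ch\gamma^{q-1}\tau_r^{q/2}\|f\|_{2q}^q .$$
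The first quantities sum to a variable whose $L^{q/2}$ norm is at most $C\eta\|f\|_{2q}^2$. The second sum to at most $C\eta^{q-1}\|f\|_{2q}^q\le C\eta^{q/2}\|f\|_{2q}^q$. Fact D.2 concludes the proof. ∎

### A.3 Proof of Proposition 3.2

Let $m=8p$, and define the Taylor polynomials
$$T_t(s)=\sum_{i=1}^m\frac{g_t^{(i)}(0)}{i!}s^i,\qquad Q_t(s)=T_t(s)-g_t'(0)s .$$
Set $U^0=0$. With $s_t^j=\langle x_t,U_{t-1}^j\rangle$, define recursively
$$U^{j+1}=-\mathcal M\big[\xi+T(s^j)\big]-\mathcal D\big[Q(s^j)\big].$$
Since $\mathbb E[\xi x]=0$ and $\mathbb E_{t-1}[g_t'(0)s_t^jx_t]=HU^j_{t-1}$, this process satisfies
$$U_t^{j+1}=AU_{t-1}^{j+1}-b_t\big(\xi_t+T_t(s_t^j)\big)x_t+hHU_{t-1}^j .\tag{5}$$
We take $U=U^{m+1}$, and let $U_{\gamma,h}$ have the law of $U_0$.

**Proof of (a).** We show by induction on $j\le m$ that, for every $q\ge2$,
$$\|U^{j+1}-U^j\|_{\Sigma,q}\le C\eta^{(j+1)/2}.\tag{6}$$
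For $j=0$, this is Lemma A.2 applied to $\xi$. Suppose that (6) holds up to $j-1$. Since $x_t$ is independent of the past, A1 gives, for all $q$,
$$\|s^j-s^{j-1}\|_q\le C\eta^{j/2},\qquad \|s^j\|_q+\|s^{j-1}\|_q\le C\sqrt\eta .$$
The coefficients of $T_t$ and $Q_t$ are bounded, and $Q_t$ has no constant or linear term. Hölder's inequality thus yields
$$\|T(s^j)-T(s^{j-1})\|_{2q}\le C\eta^{j/2},\qquad \|Q(s^j)-Q(s^{j-1})\|_q\le C\eta^{(j+1)/2}.$$
Lemma A.2 now gives (6). Summing over $j$ proves (a).

**Proof of (b).** Take $u_0\sim\pi_\gamma$ independent of everything else, and run the lazy chain
$$u_t=u_{t-1}-b_t\,g_t(\langle x_t,u_{t-1}\rangle)x_t .$$
Then $u_t\sim\pi_\gamma$ for all $t\ge0$. Let $Z_t=u_t-U_t$. By Lemma 3.1 and (a), $\|Z_t\|_{\Sigma,3}\le C\sqrt\chi$.

Put $\epsilon=\eta^{(m+1)/2}$, $W=U^{m+1}-U^m$, and
$$e_t=g_t(s_t^{m+1})-\xi_t-T_t(s_t^m),\qquad \rho_t=g_t(\langle x_t,u_{t-1}\rangle)-g_t(s_t^{m+1}).$$
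Taylor's formula gives $|e_t|\le|s_t^{m+1}-s_t^m|+C|s_t^m|^{m+1}$. By (6), $\|e\|_2+\|W\|_{\Sigma,2}\le C\epsilon$. From (5),
$$Z_t=Z_{t-1}-b_t(\rho_t+e_t)x_t+hHW_{t-1}.$$
Let $I_t=\mathbb E\langle G(u_t)-G(U_t),Z_t\rangle$. We have $\mathbb E[\rho_t\langle x_t,Z_{t-1}\rangle]=I_{t-1}$ and $\rho_t^2\le\rho_t\langle x_t,Z_{t-1}\rangle$. Expanding the square, and using (1) and $hH\preceq I$,
$$\mathbb E|Z_t|^2-\mathbb E|Z_{t-1}|^2\le-(2-3\eta)\,hI_{t-1}+Ch\big(\epsilon\|Z_{t-1}\|_{\Sigma,2}+\epsilon^2\big).\tag{7}$$
Since $\eta\le1/3$ and $\mathbb E|Z_t|^2$ stays nonnegative, there is a time $t$ at which $I_t\le C\epsilon\sqrt\chi$. Fix this time.

The integrand of $I_t$ is nonnegative. On $\{|U_t|_\Sigma\le r_0\}$, it is at least $c\psi(|Z_t|_\Sigma)$ by (3). The complementary event has probability at most $C\epsilon^2$, by (a) with a large $q$. Using $\psi(s)\le s$ and Cauchy-Schwarz on that event, we obtain
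$$\mathbb E\,\psi(|Z_t|_\Sigma)\le C\epsilon\sqrt\chi .$$
Finally, $s^2=\psi(s)^{1/2}\,s(1+s)^{1/2}$. A second application of Cauchy-Schwarz gives
$$\mathbb E|Z_t|_\Sigma^2\le C(\epsilon\sqrt\chi)^{1/2}\chi^{3/4}=C\chi\sqrt\epsilon\le C\chi\eta^{2p}.$$
The pair $(u_t,U_t)$ is the required coupling.

If $\nabla^2F\succeq\Sigma/K_0$ everywhere, then $I_t\ge\|Z_t\|_{\Sigma,2}^2/K_0$. In that case, (7) directly gives a time at which $\|Z_t\|_{\Sigma,2}\le C\epsilon$. Part (b) then holds without the factor $\sqrt\chi$.

**Proof of (c).** We claim that
$$U_t^j=\sum_{n=1}^{D_j}\ \sum_{t_1,\dots,t_n\le t}b_{t_1}\cdots b_{t_n}\,\Xi^{j,t}_{t_1,\dots,t_n},\qquad D_0=0,\quad D_{j+1}=1+mD_j,$$
where the random vectors $\Xi$ are functions of the samples and of $h$ only, and where their $L^q$ norms are summable for every $q$. This follows by induction from (5). Substitution into $T_t$ preserves such a representation, by Hölder's inequality. Summation against $A^r$ preserves it because $\|A\|<1$.

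The $b_t$ are independent of the samples. By (1), $\mathbb E[b_{t_1}\cdots b_{t_n}]=h^i\gamma^{n-i}$, where $i$ is the number of distinct indices. Taking expectations term by term gives a polynomial in $\gamma$ of degree at most $D_{m+1}$. ∎

### A.4 Proof of Theorem 3.3

Let $\gamma_0=c_0/R^2$ and $h\le\gamma_0/2$. Let $P_h$ be the polynomial of Proposition 3.2(c). For $\gamma\in[h,\gamma_0]$, parts (a) and (b) give
$$|P_h(\gamma)|_\Sigma\le C\sqrt\eta,\qquad |B(\gamma)-P_h(\gamma)|_\Sigma\le C\sqrt\chi\,\eta^p .\tag{8}$$
Apply Lagrange interpolation at equally spaced points of $[\gamma_0/2,\gamma_0]$. Since the degree is bounded, the coefficient of $\gamma^j$ in $P_h$ has $\Sigma$-norm at most $C\gamma_0^{-j}$, uniformly in $h$.

Along some sequence $h\to0$, the coefficients therefore converge to those of a polynomial $P$. This polynomial satisfies (8) for every $\gamma\in(0,\gamma_0]$. The first bound in (8) forces $P(0)=0$. The terms of $P$ of degree at least $k$ contribute at most $C\eta^k$, which proves the stated inequality. In the strongly convex case, we use the version of (b) without $\sqrt\chi$.

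Since $p\ge k$, the coefficients of degree less than $k$ are those of an asymptotic expansion of $B(\gamma)$ at $0$. They are unique, so they depend on neither $p$ nor $k$. ∎

## B FLUCTUATIONS

We work under (R). Call a quantity *negligible* if it is at most $C_pN^{-p}$ for every $p$.

Let $u\sim\pi_\gamma$ be independent of $x$. Write $u=U+(u-U)$ as in Proposition 3.2, with an arbitrarily large exponent. Since $\chi\le N$ and $\eta\le N^{-\delta}$, Markov's inequality and A1 show that
$$\mathbb E|u|_\Sigma^2\le C\eta,\qquad \mathbb P(|u|_\Sigma>r_0)+\mathbb P(|\langle x,u\rangle|>1/2)\ \text{ is negligible}.\tag{9}$$

### B.1 Proof of Lemma 4.1

Let $\Delta_t=u_t-u'_t$ and $E_t=\{|u'_n|_\Sigma\le r_0\text{ for all }n\le t\}$. By (4), $|\Delta_t|$ is nonincreasing. On $E_t$, we thus have $\sqrt\lambda|\Delta_t|\le|\Delta_0|_\Sigma\le K_0+1$, and so
$$\psi(|\Delta_t|_\Sigma)\ge\psi(\sqrt\lambda|\Delta_t|)\ge\lambda|\Delta_t|^2/(K_0+2).$$
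Take conditional expectations in (4) and use (3). This gives
$$\mathbb E\big[|\Delta_{t+1}|^2\mathbf 1_{E_{t+1}}\big]\le(1-c\gamma\lambda)\,\mathbb E\big[|\Delta_t|^2\mathbf 1_{E_t}\big].$$
On $E_t^c$, use $|\Delta_t|\le|\Delta_0|$, Lemma 3.1 and Hölder's inequality. Altogether,
$$\mathbb E|\Delta_t|_\Sigma^2\le\chi\,\mathbb E\big[\lambda|\Delta_t|^2\big]\le C\chi\big(e^{-c\gamma\lambda t}+\mathbb P(E_t^c)^{1/3}\big).$$
For $n_0\le t\le n_1$, we have $\gamma\lambda t\ge N^\delta$. The probability $\mathbb P(E_t^c)$ is negligible, by (9) and a union bound. ∎

### B.2 Proof of Lemma 4.2

**Row sums.** We have $\Delta_i^i=\gamma g_i(s_i)x_i$. By (4), $|\Delta_t^i|\le\gamma MR$, so $|J_{it}|\le\eta M\le1/2$. Both $s_t$ and $s_t+J_{it}$ therefore lie in $[-1,1]$, and the secant slopes in (4) are at least $1/M$. Summing (4) over time gives
$$\sum_tJ_{it}^2\le\eta M^3 .\tag{10}$$

**An adjoint identity.** Let $\alpha_t=g_t'(s_t)\in[1/M,1]$ and $A_t=I-\gamma\alpha_tx_tx_t^\top$. These matrices do not depend on $i$. For $t>i$, Taylor's formula gives
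$$\Delta_t^i=A_t\Delta_{t-1}^i-\gamma D_{it}x_t,\qquad |D_{it}|\le K_3J_{it}^2/2 .$$
Set $D_{it}=0$ for $t\le i$. Given $n\le n_1$, $w\in\mathbb R^d$ and $\beta\in\mathbb R^n$, define backward in time
$$\phi_n=w,\qquad \phi_{t-1}=A_t\phi_t+\beta_tx_t,\qquad \zeta_t=\gamma\langle x_t,\phi_t\rangle .$$
For $t>i$, we have $\langle\phi_t,\Delta_t^i\rangle-\langle\phi_{t-1},\Delta_{t-1}^i\rangle=-\beta_tJ_{it}-D_{it}\zeta_t$. Summing over $t$, for each $i\le n$,
$$\langle w,\Delta_n^i\rangle+\sum_{t\le n}J_{it}\beta_t=g_i(s_i)\,\zeta_i-\sum_{t\le n}D_{it}\zeta_t .\tag{11}$$
Next, $\phi_{t-1}=\phi_t+(\beta_t-\alpha_t\zeta_t)x_t$. Since $\eta\le1/2$,
$$\gamma|\phi_{t-1}|^2-\gamma|\phi_t|^2\le2\zeta_t\beta_t-\alpha_t\zeta_t^2+\beta_t^2\le-\frac{\zeta_t^2}{2M}+3M\beta_t^2 .$$
Summing gives $|\zeta|^2\le2M\gamma|w|^2+6M^2|\beta|^2$. Let $D^{[n]}=(D_{it})_{i,t\le n}$. If $\|D^{[n]}\|\le1$, then (11) implies
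$$\sum_{i\le n}\Big(\langle w,\Delta_n^i\rangle+\sum_{t\le n}J_{it}\beta_t\Big)^2\le4M^2|\zeta|^2\le8\gamma M^3|w|^2+24M^4|\beta|^2 .\tag{12}$$

**Column sums.** We prove by induction on $t$ that $\sum_iJ_{it}^2\le8\eta M^3$. The first column is zero. Suppose that the bound holds for all $t\le n$. By (10) and Fact D.4,
$$\big\|(J_{it}^2)_{i,t\le n}\big\|\le3\eta M^3,\qquad \|D^{[n]}\|\le\tfrac32K_3\,\eta M^3\le1 .$$
Hence (12) holds at time $n$. Taking $\beta=0$ and $w=x_{n+1}$ gives the bound for column $n+1$.

The last display and (12) are thus valid for every $n\le n_1$. The first claim of the lemma is (12) with $\beta=0$. The second is (12) with $w=0$ and $n=n_1$. The third is contained in the last display. ∎

### B.3 Proof of Theorem 4.3

By Lemma 4.1, we may assume that $u_0\sim\pi_\gamma$, independently of the samples. Normalize $|v|_{\Sigma^{-1}}=1$, and put $w=H^{-1}v$ and $w_t=\langle w,x_t\rangle$. Lemma A.1 gives
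$$|w|_\Sigma\le C,\qquad |w|^2\le C/\lambda,\qquad |w_t|\le C\sqrt\chi .$$
Write $g_t(s)=\xi_t+g_t'(0)s+r_t(s)$. Then $|r_t(s)|\le|s|$, $|r_t'(s)|\le\min(1,K_3|s|)$ and $|r_t''|\le K_3$. Below, sums over $t$ run from $n_0+1$ to $n_1$.

**Decomposition.** Take the inner product of (SGD) with $w/\gamma$ and sum over $t$. We obtain
$$N\langle v,\bar\theta^\gamma-\theta^\star\rangle=\sqrt N\,\mathcal Z(v)-\mathcal N-f,\tag{13}$$
where
$$\mathcal N=\sum_t\big(w_tg_t'(0)s_t-\langle v,u_{t-1}\rangle\big),\qquad f=\sum_tw_tr_t(s_t)+\frac{\langle w,u_{n_1}-u_{n_0}\rangle}\gamma .$$
The sum $\mathcal N$ is a martingale. By A1 and (9), $\mathbb E[w_t^2s_t^2]\le C\eta$, so $\mathbb E\mathcal N^2\le CN\eta$. Taking expectations in (13) shows that $\mathbb Ef=-N\langle v,B(\gamma)\rangle$. It remains to bound the variance of $f$.

The variable $f$ is a function of the independent inputs $u_0,z_1,\dots,z_{n_1}$. Let $f^{(0)}$ be its value when $u_0$ is replaced by $0$. For $i\ge1$, let $f^{(i)}$ be its value along the trajectory $u^{(i)}$, with the summand $t=i$ removed if it is present. Each $f^{(i)}$ is a function of the other inputs only. By Fact D.3,
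$$\operatorname{Var}f\le\sum_{i=0}^{n_1}\mathbb E\big(f-f^{(i)}\big)^2 .$$

**The initial state.** Let $\Delta_t$ be the difference between the trajectories started at $u_0$ and at $0$. Using $|r_t'|\le1$ and A1,
$$\|f-f^{(0)}\|_2\le C\Big(N+\frac1{\gamma\lambda}\Big)\max_{n_0\le t\le n_1}\|\Delta_t\|_{\Sigma,2}.$$
This is negligible, by Lemma 4.1 and because $1/(\gamma\lambda)\le N$.

**The samples, on a good event.** Let $M=N^{\delta/18}$, so that $\eta M^3\le c$ for $N\ge C$. Let $E$ be the event that the hypotheses of Lemma 4.2 hold. We have $|g_t(s_t)|\le|\xi_t|+|s_t|$. Therefore (9), A3 and a union bound show that $\mathbb P(E^c)$ is negligible.

For $i\ge1$, Taylor's formula gives
$$|f^{(i)}-f|\le|w_is_i|\mathbf 1_{i>n_0}+\Big|\sum_tJ_{it}\,w_tr_t'(s_t)\Big|+\frac{K_3}2\sum_tJ_{it}^2|w_t|+\frac{|\langle w,\Delta^i_{n_1}\rangle|+|\langle w,\Delta^i_{n_0}\rangle|}\gamma .$$
On $E$, the three bounds of Lemma 4.2 yield
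$$\sum_{i\ge1}\big(f^{(i)}-f\big)^2\le CM^6\Big(\sum_tw_t^2s_t^2+\eta^2\sum_tw_t^2+\frac{|w|^2}\gamma\Big).$$
The right side has expectation at most $CM^6(N\eta+\chi/\eta)$. By (R), this is at most $CN^{1-2\delta/3}$.

**The samples, outside that event.** Inequality (4) always gives $|\Delta_t^i|\le\gamma R|g_i(s_i)|$. Since $|r_t'|\le1$,
$$|f^{(i)}-f|\le CN\sqrt\chi\,\big(|\xi_i|+|s_i|\big).$$
By A1, A3 and Lemma 3.1, this has $L^3$ norm at most $CN\chi\le CN^2$. The total contribution of $E^c$ is thus at most $Cn_1N^4\,\mathbb P(E^c)^{1/3}$, which is negligible.

We have shown that $\mathbb E\mathcal N^2+\operatorname{Var}f\le CN^{1-2\delta/3}$. Centering (13) and dividing by $\sqrt N$ proves the theorem. ∎

## C RICHARDSON-ROMBERG FOR HIGH-DIMENSIONAL INFERENCE

**Proof of Theorem 5.1.** Here $\eta=N^{-1/(2k)-\delta}$. For $N\ge C$, we have $k\eta\le N^{-\delta}$ and $N^\delta\chi/\eta\le N^{1-\delta}\le n_0\le N$. Hence (R) holds for each of the step sizes $\gamma,\dots,k\gamma$.

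By Theorem 4.3 and the first identity in (2),
$$\sqrt N\langle v,\hat\theta-\theta^\star\rangle=\mathcal Z(v)+\sqrt N\Big\langle v,\sum_{j=1}^k(-1)^{j-1}\binom kjB(j\gamma)\Big\rangle,$$
up to an error of $L^2$ norm at most $CN^{-\delta/3}|v|_{\Sigma^{-1}}$. Apply Theorem 3.3 with $p=2k$. Since $\sqrt\chi\,\eta^k\le1$, the remainder there is at most $C\eta^k$. By the second identity in (2), the last term above is at most
$$C\sqrt N\,\eta^k|v|_{\Sigma^{-1}}=CN^{-k\delta}|v|_{\Sigma^{-1}}. \qquad ∎$$

**Proof of Corollary 5.2.** By A1, A3 and Lemma A.1, $\|\xi\langle x,H^{-1}v\rangle\|_3\le C|v|_{\Sigma^{-1}}\le C\sigma_v$. The Berry-Esseen theorem puts $\mathcal Z(v)/\sigma_v$ within Kolmogorov distance $CN^{-1/2}$ of the standard normal law. By Chebyshev's inequality, a perturbation of $L^2$ norm $\epsilon$ increases this distance by at most $C\epsilon^{2/3}$. This proves (a).

For (b), regard each block as an averaging window of length $N/L$, preceded by a burn-in between $n_0$ and $2N$. For large $N$, condition (R) holds for each block and each step size, so the proof of Theorem 5.1 applies. The leading terms of different blocks use disjoint samples. The standardized block estimates therefore converge jointly to $L$ independent standard normal variables. The mean of the block estimates is $\langle v,\hat\theta\rangle$, and the continuous mapping theorem concludes the proof. ∎

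**Proof of Proposition 5.3.** Let $m=d-1$. The density $r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$ has Fisher information $\pi^2/r^2$. Put a product prior on $\theta^\star$, with $r=1$ for the first coordinate and $r=m^{-1/2}$ for the others. It is supported on $\{|\theta^\star|^2\le2\}$.

Write the design matrix as $(X_1,\tilde X)$, where $X_1$ is its first column. Let $W=\tilde X^\top\tilde X$ and $a=\pi^2m$. By Fact D.5 and the Schur complement formula, the Bayes risk given the design is at least
$$\Big(\pi^2+X_1^\top\big(I-\tilde X(W+aI)^{-1}\tilde X^\top\big)X_1\Big)^{-1}.$$
The column $X_1$ is isotropic and independent of $\tilde X$. By Jensen's inequality, the Bayes risk is at least
$$\big(\pi^2+N-\mathbb E\operatorname{tr}[W(W+aI)^{-1}]\big)^{-1}.$$
We have $\mathbb E\operatorname{tr}W=Nm$ and $\mathbb E\operatorname{tr}W^2=Nm(N+m-1)$. By Cauchy-Schwarz,
$$\mathbb E\operatorname{tr}[W(W+aI)^{-1}]\ge\frac{(\mathbb E\operatorname{tr}W)^2}{\mathbb E\operatorname{tr}[W(W+aI)]}\ge\frac{Nm}{N+11m}.$$
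The worst-case risk is at least the Bayes risk, which proves the claim. ∎

## D USEFUL INEQUALITIES

**Fact D.1 (Vector-valued singular integrals).** *Let $(\kappa_r)_{r\in\mathbb Z}$ be a summable sequence of $d\times d$ matrices. Suppose that convolution with $\kappa$ has norm at most $1$ on $\ell^2(\mathbb Z;\mathbb R^d)$, and that*
$$\sup_j\sum_{|r|>2|j|}\|\kappa_{r-j}-\kappa_r\|\le K .$$
*Then, for $1<q<\infty$, its norm on $\ell^q(\mathbb Z;\mathbb R^d)$ is bounded by a constant that depends only on $q$ and $K$.*

This is the discrete form of the theorem of Benedek et al. (1962). Its application to $\kappa_r=(I-A)A^r$ is known as discrete maximal regularity (Blunck, 2001).

**Fact D.2 (Rosenthal-Burkholder; Pinelis, 1994).** *Let $q\ge2$, and let $(\mu_n)$ be martingale differences in a Hilbert space. With a constant $C_q$ that depends only on $q$,*
$$\mathbb E\Big|\sum_n\mu_n\Big|^q\le C_q\Big(\mathbb E\Big(\sum_n\mathbb E_{n-1}|\mu_n|^2\Big)^{q/2}+\sum_n\mathbb E|\mu_n|^q\Big).$$

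**Fact D.3 (Efron-Stein; Boucheron et al., 2013, Theorem 3.1).** *Let $f$ be a square-integrable function of finitely many independent variables. For each $i$, let $f^{(i)}$ be a square-integrable function of all of them except the $i$-th. Then $\operatorname{Var}f\le\sum_i\mathbb E(f-f^{(i)})^2$.*

**Fact D.4 (Schur's test).** *Every matrix $D$ satisfies*
$$\|D\|^2\le\Big(\max_i\sum_t|D_{it}|\Big)\Big(\max_t\sum_i|D_{it}|\Big).$$

**Fact D.5 (van Trees; Gill and Levit, 1995).** *Consider the Gaussian linear model with fixed design matrix $X$ and unit noise variance. Let the prior have a continuously differentiable density on a box, vanishing on its boundary, with Fisher information matrix $\mathcal J$. Then every estimator of the first coordinate has Bayes mean squared error at least $[(X^\top X+\mathcal J)^{-1}]_{11}$.*
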